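\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\bone}{\mathbf 1}
\newcommand{\calf}{\mathcal F}
\newcommand{\call}{\mathcal L}
\newcommand{\al}{\alpha}
\newcommand{\la}{\lambda}
\newcommand{\ga}{\gamma}
\newcommand{\Ga}{\Gamma}
\newcommand{\si}{\sigma}
\newcommand{\wt}{\widetilde}
\newcommand{\lec}{\lesssim}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\title{A short proof of the Chong--Todorov expansion of characteristic functions under rough volatility, with two corrections}
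\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the expansion, due to Chong and Todorov, of the conditional characteristic function of a small increment of an It\^o semimartingale with rough volatility and jumps of possibly infinite variation. All higher-order terms come from one complex change of measure. The model, the range of its parameters and the order of the remainder are the original ones, but the statement needs two repairs. One coefficient has to be corrected, and an integrability condition has to be added, without which the expansion is false. This condition follows from the original assumptions if the link functions in the volatility model grow at most linearly and the finite variation jumps of volatility have a bounded first moment.
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper is about the behavior over short time intervals of an It\^o semimartingale
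\begin{equation}\label{eq:x}
x_s=x_0+\int_0^s\al_w\,dw+\int_0^s\si_w\,dW_w+\iint_0^s\ga(w,z)\,\mu(dw,dz)+\iint_0^s\delta(w,z)\,\wt\mu(dw,dz)
\end{equation}
on a filtered probability space $(\Omega,\calf,\F=(\calf_s)_{s\ge0},\Q)$ with the usual conditions. Here $W$ is a Brownian motion, $\mu$ is a Poisson random measure with intensity $ds\,\nu(dz)$, $\wt\mu$ is its compensated version, and $\iint_a^b=\int_a^b\int_\R$. Writing $\E_t$ for conditional expectation given $\calf_t$, we consider
\[
\call_{t,T}(u)=\E_t\bigl[e^{iu(x_{t+T}-x_t)/\sqrt T}\bigr],\qquad u\in\R.
\]
Under mild conditions this converges to $e^{-u^2\si_t^2/2}$ as $T\to0$, which is the basis of the volatility estimators of \cite{JT14}. Higher-order terms were found in \cite{T21,CT25b} for coefficients that are It\^o semimartingales themselves. Chong and Todorov \cite[Theorem~3.1]{CT} allow $\si$ to be rough, with Hurst parameter $H<\frac12$, and the jumps to have infinite variation and rough sizes. They expand $\call_{t,T}(u)$ up to an error $o_p(T^{2H})$.\footnote{Statements, formulas and numbering attributed to \cite{CT} are those of the revised arXiv version, in which $\si=f(v)$.}

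Their proof, the only one we know in this generality, passes through four successive approximations of the increment by iterated integrals of order up to three. It then integrates out the driving noises one after another, applies twice the formula for the characteristic function of an element of the second Wiener chaos, and evaluates the resulting eigenvalue sums. The jump terms require a separate argument.

Our goal is a proof that needs none of these steps. We freeze the coefficients of $x$ at time $t$, except that $\si_s$ is replaced by $\E_t[\si_s]$, and use the normalized complex exponential of the frozen process as a density. This defines a complex expectation $\E^*$, and
\[
\call_{t,T}(u)=e^{\Lambda}\bigl(1+i\E^*[A]+i\E^*[J]-\tfrac12\E^*[A^2]\bigr)+o_p(T^{2H}),
\]
where $\Lambda$ is explicit and $A$ and $J$ are the errors from freezing $\si$ and $\delta$. Under $\E^*$, $W$ has a drift and $\mu$ has a new compensator. This turns $\E^*[A]$ and $\E^*[J]$ into ordinary integrals and $\E^*[A^2]$ into a Gaussian second moment. Since the density is bounded, second moments of the coefficients are enough throughout.

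Each ingredient has a history. Complex changes of measure were used to compute characteristic functions by Carr and Wu \cite{CW04}. Expanding around a jump diffusion with deterministic coefficients, and finding the corrections by integration by parts, is the method of Benhamou, Gobet and Miri \cite{BGM09}. For continuous rough volatility models, El Euch, Fukasawa, Gatheral and Rosenbaum \cite{EFGR19} expand the exponential to second order, and Fukasawa \cite{F26} combines stopping with uniform integrability to get first-order expansions under weak moment conditions. The frozen exponential also appears in \cite{CT}, in the treatment of the jump terms and of two Gaussian terms, and our a priori bounds for freezing $\al$, $\ga$ and $\delta$ are taken from there. What we add is that this one device, centered at $\E_t[\si_s]$ and applied before the volatility is expanded, gives the whole result.

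The theorem cannot be proved exactly as it is stated in \cite{CT}, for two reasons. First, one summand in the coefficient of $u^4T^{2H}$ lacks a factor of two. Second, the hypotheses, which are Assumptions~\ref{ass:A} and~\ref{ass:B} below, do not control rare large values of the volatility and of its coefficients, and such values can contribute at order $T^H$. We give counterexamples for both points. We prove the expansion with the corrected coefficient under the additional Assumption~\ref{ass:C}. That assumption is automatic if the link functions $f,h,\wt h$ of the model grow at most linearly and the finite variation jumps of volatility have a bounded first moment. It also admits the usual log-normal models.

Section~\ref{sec:model} describes the model, Section~\ref{sec:expand} states the expansion, and Section~\ref{sec:counter} presents the counterexamples. The proofs are in Sections~\ref{sec:proof} and~\ref{sec:proof:counter}. The standard facts that we use are listed in the Appendix.

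\section{Setup and assumptions}\label{sec:model}

We work with the model of \cite{CT}, numbering its Brownian motions $W^1=W,\ W^2=\wt W,\ W^3,W^4,W^5$. There are functions $f,h,\wt h\in C^2(\R)$ such that
\[
\si_s=f(v_s),\qquad \si^v_s=h(\eta_s),\qquad \wt\si^v_s=\wt h(\wt\eta_s),
\]
where
\begin{align}
v_s&=v_0+\int_0^sb_w\,dw+\int_0^sg^v(s-w)\si^v_w\,dW_w+\int_0^s\wt g^v(s-w)\wt\si^v_w\,d\wt W_w+\sum_{j=1}^3\int_0^s\eta^{v,j}_w\,dW^j_w\notag\\
&\quad+\iint_0^s\ga_v(w,z)\,\mu(dw,dz)+\iint_0^s\delta_v(w,z)\,\wt\mu(dw,dz),\label{eq:v}\\
\eta_s&=\eta_0+\sum_{j=1}^4\int_0^sg^\eta_j(s-w)\si^{\eta,j}_w\,dW^j_w+\theta_s,\qquad
\wt\eta_s=\wt\eta_0+\sum_{j=1}^5\int_0^sg^{\wt\eta}_j(s-w)\si^{\wt\eta,j}_w\,dW^j_w+\wt\theta_s.\label{eq:eta}
\end{align}
We abbreviate $\eta^v=\eta^{v,1}$ and $\si^\eta=\si^{\eta,1}$. The small jump sizes follow
\begin{equation}\label{eq:delta}
\begin{split}
\delta(s,z)&=\delta(0,z)+\int_0^sg^\delta(s-w,z)\si^\delta(w,z)\,dW_w+\int_0^s\dot g^\delta(s-w,z)\dot\si^\delta(w,z)\,d\dot W_w\\
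&\quad+\int_0^s\eta^\delta(w,z)\,dW_w+\int_0^s\ddot\eta^\delta(w,z)\,d\ddot W_w+\iint_0^{s-}\delta_\delta(w,z,z')\,\wt\mu(dw,dz')+\theta_\delta(s,z).
\end{split}
\end{equation}
The parameters are $H,H_\ga,H_\delta\in(0,\frac12)$, $q\in(0,1]$ and $r\in[1,2)$. For $y>0$, put
\[
k_\beta(y)=\frac{y^{\beta-1/2}}{\Ga(\beta+\frac12)},\qquad K_\beta(y)=\int_0^yk_\beta(w)\,dw=\frac{y^{\beta+1/2}}{\Ga(\beta+\frac32)}.
\]
The symbol $\lec$ denotes inequality up to a constant factor.

\begin{assumption}\label{ass:A}
Equations \eqref{eq:x} and \eqref{eq:v}--\eqref{eq:delta} hold with $\calf_0$-measurable initial values and predictable coefficients. Moreover:
\begin{enumerate}
\item $W^1,\dots,W^5$ are independent $\F$-Brownian motions. The $\F$-Brownian motions $\dot W$ and $\ddot W$ are jointly Gaussian with them and independent of $W$. The $\F$-Poisson random measure $\mu$ is independent of all of these.
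\item Each kernel $g$ has the form $k_\beta+\ell_g$, with $\beta=H$ in \eqref{eq:v}--\eqref{eq:eta} and $\beta=H_\delta$ in \eqref{eq:delta}. The function $\ell_g$ is continuous on $[0,\infty)$, vanishes at $0$ and is differentiable on $(0,\infty)$. On bounded intervals, $|\ell_g'(y)|\lec y^{H-1/2}$ uniformly in $g$.
\end{enumerate}
\end{assumption}

Let $I=[t,t+T]$, let $\Q_t$ be conditional probability given $\calf_t$, and set
\[
\|Y\|_p=\E_t[|Y|^p]^{1/p},\qquad \|\Psi\|_{p,\nu}=\E_t\Bigl[\int_\R|\Psi(z)|^p\,\nu(dz)\Bigr]^{1/p}.
\]
The symbols $O$ and $o$ denote order in probability as $T\to0$. They always refer to $\calf_t$-measurable bounds that are uniform over time arguments in $I$ and over $u$ in compact sets. We write $Y=O_{L^p}(\epsilon)$ if $\|Y\|_p=O(\epsilon)$, and define $o_{L^p}$ likewise. Integrals and conditional expectations that depend on parameters are taken in jointly measurable versions.

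\begin{assumption}\label{ass:B}
For each $t\ge0$ and $T_0>0$, there are a finite $\calf_t$-measurable variable $C_t$ and an $\calf_t\otimes\mathcal B(\R)$-measurable function $C_t(z)\ge0$ with $\int C_t(z)^r\nu(dz)\le C_t$ for which the following is true whenever $T\le T_0$ and $s,s'\in I$. Here $\nabla Y=Y_s-Y_{s'}$.
\begin{enumerate}
\item $\|\al_s\|_1\le C_t$, and $\|Y_s\|_2\le C_t$ for $Y\in\{b,\eta^{v,j},\si^{\eta,j},\si^{\wt\eta,j},\theta,\wt\theta\}$.
\item $\|\nabla\si^{\eta,j}\|_2$ and $\|\nabla\si^{\wt\eta,j}\|_2$ are $o(1)$; $\|\nabla\theta\|_2$ and $\|\nabla\wt\theta\|_2$ are $o(T^H)$; and $\|\nabla\al\|_1$, $\|\nabla\eta^{v,j}\|_2$ and $\|\nabla\delta_v\|_{2,\nu}$ are $O(T^H)$.
\item $\|\ga(s,\cdot)\|_{q,\nu}^q+\|\ga_v(s,\cdot)\|_{q,\nu}^q+\|\delta_v(s,\cdot)\|_{2,\nu}^2\le C_t$. For $Y\in\{\si^\delta,\dot\si^\delta,\eta^\delta,\ddot\eta^\delta\}$,
\[
|\delta(t,z)|+\|Y(s,z)\|_2+\|\delta_\delta(s,z,\cdot)\|_{r,\nu}\le C_t(z).
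\]
\item $\|\nabla\ga\|_{q,\nu}=O(T^{H_\ga})$. For $Y$ as in part 3,
\[
\|\nabla Y(z)\|_2+\|\nabla\delta_\delta(z,\cdot)\|_{r,\nu}\le C_t(z)T^{H_\delta},\qquad \|\nabla\theta_\delta(z)\|_r\le C_t(z)T^{2H_\delta}.
\]
\item $H_\ga>H-(\frac2q-1)(\frac12-H)$ and $H_\delta>H-(\frac2r-1)[(\frac12-H)\wedge\frac14]$.
\end{enumerate}
\end{assumption}

These are the hypotheses of \cite{CT}. We use part 5 only through its consequences
\begin{equation}\label{eq:H}
1-\tfrac q2+qH_\ga>2H,\qquad 1-\tfrac r2+rH_\delta>2H,\qquad 1-\tfrac r2+2H_\delta>2H.
\end{equation}

From now on $t\ge0$ is fixed. For $s\in I$, the \emph{memory} of a Volterra integral $\int_0^sg(s-w)\Phi_w\,dB_w$ is the $\calf_t$-measurable variable
\begin{equation}\label{eq:memory}
P_s=\int_0^t\bigl(g(s-w)-g(t-w)\bigr)\Phi_w\,dB_w.
\end{equation}
The increment of the integral from $t$ to $s$ is then $P_s+\int_t^sg(s-w)\Phi_w\,dB_w$. We also need the stopping time
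\[
\tau_0=\inf\Bigl\{s\ge t:\iint_t^s|\ga_v(w,z)|^q\,\mu(dw,dz)\ge1\Bigr\}.
\]
By Markov's inequality, $\Q_t(\tau_0\le t+T)\le C_tT=o(T^{2H})$.

\begin{assumption}\label{ass:C}
There is a stopping time $\tau\in(t,\tau_0]$, which may depend on $T$, with $\Q_t(\tau\le t+T)=o(T^{2H})$, and:
\begin{enumerate}
\item The memories of the two Volterra integrals in \eqref{eq:v} are $O(T^H)$.
\item For each $(Y,F)\in\{(v,f),(\eta,h),(\wt\eta,\wt h)\}$,
\begin{equation}\label{eq:tail}
\E_t\bigl[F(Y_s)^2\bone_{\{|Y_s-Y_t|>1,\ s<\tau\}}\bigr]=o(T^{2H}).
\end{equation}
\item $\E_t[(|v_s|+|\si_s|+|\si^v_s|)\bone_{\{s\ge\tau\}}]=o(T^{2H})$.
\end{enumerate}
\end{assumption}

The three parts correspond to three steps that are taken without comment in \cite{CT}: the estimate $v_s-v_t=O_p(T^H)$, the neglect of the Taylor remainders of $f,h,\wt h$ inside $\E_t$, and the identification of $\E_t[\si_s]$ with the mean of a local approximation. Part 1 is empty if $t=0$. By Lemma~\ref{lem:memory}, it holds whenever $\si^v$ and $\wt\si^v$ have bounded second moments on $[0,t]$. Parts 2 and 3 only concern events of conditional probability $o(T^{2H})$.

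Proposition~\ref{prop:linear} below verifies the assumption for links of linear growth. Faster growth is allowed if the tails are light. For instance, in the model of \cite{GJR18}, $f=\exp$, $h$ and $\wt h$ are constant and $v$ is Gaussian. Then $\Q_t(|v_s-v_t|>1)$ decays faster than any power of $T$, and the Cauchy--Schwarz inequality gives \eqref{eq:tail} with $\tau=\infty$.

\section{Short-time expansion of characteristic functions}\label{sec:expand}

The expansion involves the conditional means
\begin{equation}\label{eq:means}
\si_{s|t}=\E_t[\si_s],\qquad \si^v_{s|t}=\E_t[\si^v_s],\qquad v_{s|t}=\E_t[v_s],
\end{equation}
and the two rough volatility-of-volatility coefficients $a_t=f'(v_t)\si^v_t$ and $\wt a_t=f'(v_t)\wt\si^v_t$. For the jumps, put
\[
\xi=u/\sqrt T,\qquad \kappa(z)=e^{i\xi(\delta(t,z)+\ga(t,z))}-1,
\]
and
\begin{align*}
\psi_t(\xi)&=\int\bigl(\kappa(z)-i\xi\delta(t,z)\bigr)\nu(dz),
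&\varphi_t(\xi)&=\int\bigl(e^{i\xi\delta(t,z)}-1-i\xi\delta(t,z)\bigr)\nu(dz),\\
\chi^{(1)}_t(\xi)&=\int\si^\delta(t,z)\kappa(z)\,\nu(dz),
&\chi^{(1)}_{s|t}(\xi)&=\int\E_t[\delta(s,z)-\delta(t,z)]\kappa(z)\,\nu(dz),\\
\chi^{(2)}_t(\xi)&=\int\eta^\delta(t,z)\kappa(z)\,\nu(dz),
&\chi^{(3)}_t(\xi)&=\int\!\!\int\delta_\delta(t,z,z')\kappa(z)\kappa(z')\,\nu(dz')\nu(dz),\\
\chi^{(4)}_t(\xi)&=\int\delta_v(t,z)\kappa(z)\,\nu(dz).
\end{align*}

\begin{theorem}\label{thm:cf}
Under Assumptions~\ref{ass:A}, \ref{ass:B} and~\ref{ass:C}, as $T\to0$ and uniformly for $u$ in compact sets,
\begin{equation}\label{eq:cf}
\begin{split}
\call_{t,T}(u)&=\exp\Bigl(iu\al_t\sqrt T-\frac12u^2\int_0^1\si^2_{t+sT|t}\,ds+T\psi_t(\xi)-iu^3\Theta\Bigr)\\
&\quad+e^{-\frac12u^2\si_t^2+T\varphi_t(\xi)}\Bigl(\sum_{j=1}^4C_{1,j}+C'_{1,1}\Bigr)+C_2T^{2H}+o(T^{2H}),
\end{split}
\end{equation}
where
\begin{align*}
\Theta&=\frac12\si_t^2f'(v_t)\eta^v_tT^{1/2}+\frac{\si_t^2a_t}{\Ga(H+\frac52)}T^H+C'_{1,0}T^{2H},\\
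C'_{1,0}&=T^{-H}\int_0^1\!\!\int_0^sk_H(s-w)\bigl(f'(v_{t+sT|t})\si^v_{t+wT|t}\si_{t+sT|t}\si_{t+wT|t}-a_t\si_t^2\bigr)\,dw\,ds,
\end{align*}
the jump terms are
\begin{gather*}
C_{1,1}=-\frac{u^2\si_tT^{H_\delta+1/2}\chi^{(1)}_t(\xi)}{\Ga(H_\delta+\frac52)},\qquad
C_{1,2}=-\frac12u^2\si_tT\chi^{(2)}_t(\xi),\qquad
C_{1,3}=\frac12iuT^{3/2}\chi^{(3)}_t(\xi),\\
C_{1,4}=-\frac12u^2\si_tf'(v_t)T\chi^{(4)}_t(\xi),\qquad
C'_{1,1}=iuT^{1/2}\int_0^1\chi^{(1)}_{t+sT|t}(\xi)\,ds,
\end{gather*}
and
\begin{equation}\label{eq:C2}
\begin{split}
C_2=e^{-\frac12u^2\si_t^2}\biggl(&\frac{\si_t^2[a_t^2+\si_tf'(v_t)h'(\eta_t)\si^\eta_t]u^4}{\Ga(2H+3)}-\frac{(a_t^2+\wt a_t^2)u^2}{8H\Ga(H+\frac12)\Ga(H+\frac32)}\\
&+\frac{\si_t^2[2a_t^2+\wt a_t^2+\si_tf''(v_t)(\si^v_t)^2]u^4}{4(H+1)\Ga(H+\frac32)^2}\biggr).
\end{split}
\end{equation}
If Assumption~\ref{ass:C}-3 is dropped, \eqref{eq:cf} still holds once the factor $\bone_{\{s<\tau\}}$ is inserted in the three expectations in \eqref{eq:means}.
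\end{theorem}

\begin{remark}\label{rem:coef}
Formula \eqref{eq:cf} is the one in \cite[Theorem~3.1]{CT}, except that the last numerator in \eqref{eq:C2} has $2a_t^2$ where \cite{CT} has $a_t^2$. The discrepancy arises in the evaluation of $\sum_j\al_j^2\beta_j^2$ in the proof of \cite[Lemma~7.6]{CT}, where the $dw$-integral is taken over $[t,s]$ instead of $[t,t+T]$.
\end{remark}

\begin{remark}
The rough Bergomi model gives an independent check. Take $f=\exp$, $v_t=0$ and constants $\si^v=\rho c$ and $\wt\si^v=\sqrt{1-\rho^2}\,c$. The last square bracket in \eqref{eq:C2} is then $(1+2\rho^2)c^2$, whereas \cite{CT} gives $(1+\rho^2)c^2$. Let $c^2=\frac12\eta^2H\Ga(H+\frac12)^2$, where $\eta$ is now the volatility-of-volatility parameter of \cite{EFGR19}. Our coefficient of $u^4e^{-u^2/2}$ then equals the constant $\kappa_4$ of \cite[Theorem~5.1]{EFGR19}.
\end{remark}

The last sentence of the theorem matters when $q<1$, because the means in \eqref{eq:means} need not exist then. By the next result, that form of the expansion needs nothing beyond Assumptions~\ref{ass:A} and~\ref{ass:B} if the links grow at most linearly.

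\begin{proposition}\label{prop:linear}
Let Assumptions~\ref{ass:A} and~\ref{ass:B} hold, and let $|f(y)|+|h(y)|+|\wt h(y)|\lec1+|y|$. Then parts 1 and 2 of Assumption~\ref{ass:C} hold with $\tau=\tau_0$. So does part 3 if $\|\ga_v(s,\cdot)\|_{1,\nu}=O(1)$, and in particular if $q=1$ or $\ga_v\equiv0$.
\end{proposition}

\section{Counterexamples}\label{sec:counter}

The following models show that the statement in \cite{CT} has to be changed. In each of them $t=0$, $f(y)=y$, $v_0=1$ and $H_\ga=H_\delta=H$. All kernels equal $k_H$, and all ingredients that are not mentioned are zero.

\begin{proposition}\label{prop:counter}
Let $H\in(0,\frac12)$ and $u\ne0$. The three models below satisfy Assumptions~\ref{ass:A} and~\ref{ass:B}.
\begin{enumerate}
\item Let $h\equiv1$. Then Assumption~\ref{ass:C} holds, and \eqref{eq:cf} is false if $2a_t^2$ is replaced by $a_t^2$ in \eqref{eq:C2}.
\item Let $q=\frac12$, let $\nu$ be Lebesgue measure on $(0,1)$, and let $\ga_v(s,z)=s^{2H-2}\bone_{\{0<z\le s^{1-H}\}}$. Then parts 1 and 2 of Assumption~\ref{ass:C} hold with $\tau=\tau_0$.
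\item Let $\zeta\in(0,1)$ be a random time independent of the driving noises, with $\Q(\zeta\le y)=y^H$. Let $\F$ be the usual filtration generated by the noises and by $\bone_{\{\zeta\le s\}}$. Put $\wt h(y)=y^2$ and $\wt\theta_s=\zeta^{-1}\bone_{\{\zeta<s\le\zeta+\zeta^4\}}$. Then parts 1 and 3 of Assumption~\ref{ass:C} hold with $\tau=\infty$.
\end{enumerate}
In models 2 and 3, the means \eqref{eq:means} exist and $C_2=0$ with either coefficient, but the remainder in \eqref{eq:cf} has exact order $T^H$.
\end{proposition}

Thus neither part 2 nor part 3 of Assumption~\ref{ass:C} can be omitted. A single quadratic link can break the expansion, even when $x$ and $\si$ are continuous.

\section{Proof of Theorem~\ref{thm:cf} and Proposition~\ref{prop:linear}}\label{sec:proof}

We take $T\le1$ and argue conditionally on $\calf_t$, so that $\calf_t$-measurable quantities act as constants. Note that $T$, $T^{1/2+H}$ and $T^{3H}$ are all $o(T^{2H})$.

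We first stop the model. Let $U_s=\iint_t^s\ga_v\,d\mu$. Multiply $\si_s$, $\si^v_s$, $\wt\si^v_s$ and $U_s$ by $\bone_{\{s<\tau\}}$, and recompute $x$ and $v$ from \eqref{eq:x} and \eqref{eq:v}. This leaves $x_s$ and $v_s$ unchanged on $\{s<\tau\}$. Hence \eqref{eq:tail} is preserved, and $\call_{t,T}(u)$ changes by at most $2\Q_t(\tau\le t+T)=o(T^{2H})$. Since $\tau\le\tau_0$ and $q\le1$, the new $U$ satisfies $|U_s|\le1\wedge\iint_t^s|\ga_v|^q\,d\mu$, so
\begin{equation}\label{eq:U}
\|U_s\|_2^2\le\|U_s\|_1=O(T).
\end{equation}
Until the last paragraph of the proof of the theorem, all symbols refer to the stopped model, including the means \eqref{eq:means}. We write $m_s=\si_{s|t}$.

\subsection{A priori estimates}

By Assumption~\ref{ass:A}, each kernel $g=k_\beta+\ell_g$ satisfies, on bounded intervals,
\begin{equation}\label{eq:kernel}
|\ell_g(y)|\lec y^{1/2},\qquad |g(y)|\lec y^{\beta-1/2},\qquad |g'(y)|\lec y^{\beta-3/2}.
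\end{equation}

\begin{lemma}\label{lem:memory}
If $\E_0[\Phi_w^2]^{1/2}\le c$ for $w\le t$, with $c$ being $\calf_0$-measurable, then the memory \eqref{eq:memory} satisfies $\E_0[\sup_{s\in I}P_s^2]^{1/2}\lec cT^\beta$.
\end{lemma}

\begin{proof}
For $y>t$, let $p_y=\int_0^tg'(y-w)\Phi_w\,dB_w$. By \eqref{eq:kernel}, $\E_0[p_y^2]^{1/2}\lec c(y-t)^{\beta-1}$. The stochastic Fubini theorem gives $P_s=\int_t^sp_y\,dy$. Now apply Minkowski's inequality to $\int_I|p_y|\,dy$.
\end{proof}

Second-order Taylor remainders will be handled by the following observation. Suppose that $\Delta=G+o_{L^2}(T^H)$ with $G=O_{L^4}(T^H)$. Let $\omega\ge0$ be a bounded nondecreasing function with $\omega(0+)=0$, possibly random but $\calf_t$-measurable. Splitting at $|\Delta|=T^{H/2}$ gives
\begin{equation}\label{eq:UI}
\E_t[\Delta^2\omega(|\Delta|)]\le\omega(T^{H/2})\|\Delta\|_2^2+2(\sup\omega)\Bigl(\|\Delta-G\|_2^2+\|G\|_4^2\frac{\|\Delta\|_2}{T^{H/2}}\Bigr)=o(T^{2H}).
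\end{equation}
Call a process $Y$ \emph{regular with leading term $G$} if, with $Y_{s|t}=\E_t[Y_s]$,
\[
Y_{s|t}=Y_t+O(T^H),\qquad Y_s-Y_{s|t}=G_s+o_{L^2}(T^H),\qquad G_s=O_{L^4}(T^H).
\]

\begin{lemma}\label{lem:taylor}
If $Y$ is regular with leading term $G$, then
\begin{equation}\label{eq:far}
\E_t[(Y_s-Y_t)^2\bone_{\{|Y_s-Y_t|>1\}}]=o(T^{2H}).
\end{equation}
If also $F\in C^2$ satisfies \eqref{eq:tail}, then $V_s=F(Y_s)\bone_{\{s<\tau\}}$ is regular with leading term $F'(Y_t)G$, and
\begin{equation}\label{eq:taylor}
V_s=F(Y_{s|t})+F'(Y_{s|t})(Y_s-Y_{s|t})+\tfrac12F''(Y_t)G_s^2+o_{L^1}(T^{2H}).
\end{equation}
\end{lemma}

\begin{proof}
We may assume $|Y_{s|t}-Y_t|\le\frac12$ on $I$, since this holds on an $\calf_t$-event whose probability tends to one. Let $\Delta=Y_s-Y_{s|t}$. The variable in \eqref{eq:far} is at most $4\Delta^2\bone_{\{|\Delta|>1/2\}}$, so \eqref{eq:far} follows from \eqref{eq:UI}.

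Multiplying $F$ by a smooth cutoff gives a compactly supported $C^2$ function $\widehat F$ that equals $F$ on $[Y_t-1,Y_t+1]$. The difference $V_s-\widehat F(Y_s)$ vanishes outside $\{s\ge\tau\}\cup\{|Y_s-Y_t|>1\}$, an event of conditional probability $o(T^{2H})$. So the difference is $o_{L^2}(T^H)$ by \eqref{eq:tail}, and then $o_{L^1}(T^{2H})$ by the Cauchy--Schwarz inequality.

Let $\rho_1$ and $\rho_2$ be the remainders in the first- and second-order Taylor expansions of $\widehat F(Y_s)$ at $Y_{s|t}$. As $\widehat F'$ and $\widehat F''$ are bounded and uniformly continuous, $\rho_1^2+|\rho_2|\le\Delta^2\omega(|\Delta|)$ with $\omega$ as in \eqref{eq:UI}. The bound on $\rho_1$ gives $V_s=F(Y_{s|t})+F'(Y_{s|t})\Delta+o_{L^2}(T^H)$. Since $\E_t[\Delta]=0$, this shows that $V$ is regular with the stated leading term. The bound on $\rho_2$ gives \eqref{eq:taylor}, because $\Delta^2=G_s^2+o_{L^1}(T^{2H})$ and $F''(Y_{s|t})=F''(Y_t)+o(1)$.
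\end{proof}

Define the conditionally Gaussian processes
\[
N_s=\int_t^sk_H(s-w)\bigl(\si^v_t\,dW_w+\wt\si^v_t\,d\wt W_w\bigr),\qquad N^\eta_s=\sum_{j=1}^4\si^{\eta,j}_t\int_t^sk_H(s-w)\,dW^j_w.
\]

\begin{lemma}\label{lem:regular}
The processes $\si^v$, $v$ and $\si$ are regular with leading terms $h'(\eta_t)N^\eta$, $N$ and $f'(v_t)N$, respectively. Moreover, $\|\delta(s,\cdot)-\delta(t,\cdot)\|_{r,\nu}=O(T^{H_\delta})$.
\end{lemma}

\begin{proof}
By It\^o's isometry, \eqref{eq:kernel} and Assumption~\ref{ass:B}, $\eta_s-\eta_t$ is a sum of memories plus $N^\eta_s+o_{L^2}(T^H)$. The memories are $O(T^H)$ by Lemma~\ref{lem:memory} and Assumption~\ref{ass:B} at time $0$. So $\eta$ is regular with leading term $N^\eta$. In the same way $\wt\eta$ is regular, and Lemma~\ref{lem:taylor} applies to $\si^v$ and $\wt\si^v$.

In particular, $\si^v_s-\si^v_t$ and $\wt\si^v_s-\wt\si^v_t$ are $o_{L^2}(1)$. The terms of \eqref{eq:v} without a kernel have increments $O_{L^2}(T^{1/2})$, by Assumption~\ref{ass:B} and \eqref{eq:U}. So $v_s-v_t$ is the sum of two memories and $N_s+o_{L^2}(T^H)$. By Assumption~\ref{ass:C}-1, $v$ is regular, and Lemma~\ref{lem:taylor} applies to $\si$.

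In \eqref{eq:delta}, each memory $P_s(z)$ satisfies $\int\sup_{s\in I}|P_s(z)|^r\nu(dz)=O(T^{rH_\delta})$, by Lemma~\ref{lem:memory} with $c=C_0(z)$. The rest of $\delta(s,z)-\delta(t,z)$ has $\|\cdot\|_r$-norm $\lec C_t(z)(T^{H_\delta}+T^{1/2}+T^{1/r}+T^{2H_\delta})\lec C_t(z)T^{H_\delta}$, by It\^o's isometry and \eqref{eq:BDG}.
\end{proof}

\subsection{A complex change of measure}

For $s\in I$, define the frozen increment and its characteristic exponent by
\begin{align*}
X_s&=\al_t(s-t)+\int_t^sm_w\,dW_w+\iint_t^s\ga(t,z)\,\mu(dw,dz)+\iint_t^s\delta(t,z)\,\wt\mu(dw,dz),\\
\Lambda_s&=i\xi\al_t(s-t)-\frac12\xi^2\int_t^sm_w^2\,dw+(s-t)\psi_t(\xi),
\end{align*}
and let $\Lambda=\Lambda_{t+T}$. We have $m_s=\si_t+O(T^H)$, $|e^{iy}-1|\le2|y|^q$ and $|e^{iy}-1-iy|\le2|y|^r$. Hence
\begin{equation}\label{eq:Lambda}
\Lambda=-\tfrac12u^2\si_t^2+T\varphi_t(\xi)+O(T^H),\qquad T\varphi_t(\xi)=O(T^{1-r/2})=o(1).
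\end{equation}
Put
\[
Z_s=e^{i\xi X_s-\Lambda_s},\qquad \E^*[Y]=\E_t[Z_{t+T}Y],\qquad \D[Y]=\E^*[Y]-\E_t[Y].
\]

\begin{lemma}\label{lem:duality}
Both $\E^*[Y]$ and $\D[Y]$ are $O(1)\|Y\|_1$, and $\D[Y]=0$ if $Y$ is $\calf_t$-measurable. Let $p\in[1,2]$, let $\Phi$ be progressive with $\int_I\|\Phi_w\|_2^2\,dw<\infty$, and let $\Psi$ be predictable with $\int_I\|\Psi(w,\cdot)\|_{p,\nu}^p\,dw<\infty$. Then, for $s\in I$,
\begin{align}
\E^*\Bigl[\int_t^s\Phi_w\,dW_w\Bigr]&=i\xi\int_t^sm_w\E^*[\Phi_w]\,dw,\label{eq:dualW}\\
\E^*\Bigl[\iint_t^s\Psi\,d\wt\mu\Bigr]&=\iint_t^s\kappa(z)\E^*[\Psi(w,z)]\,\nu(dz)\,dw,\label{eq:dualmu}
\end{align}
and $\E^*[\int_t^s\Phi_w\,dB_w]=0$ for $B\in\{W^2,\dots,W^5,\dot W,\ddot W\}$. Finally, for any random function $Y(z)$,
\begin{equation}\label{eq:kappa}
\int|\kappa(z)|\,\|Y(z)\|_1\,\nu(dz)\le
\begin{cases}O(T^{(1-r)/2})\|Y\|_{r,\nu},\\ O(T^{-1/2})\|Y\|_{2,\nu}.\end{cases}
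\end{equation}
\end{lemma}

\begin{proof}
We have $|\kappa|\le2$ and $|\kappa(z)|^2\lec|\xi\delta(t,z)|^r+|\xi\ga(t,z)|^q$, so $\int|\kappa|^2d\nu=O(T^{-r/2})$. If $p'\in[2,\infty]$ is conjugate to $p$, the norm of $\kappa$ in $L^{p'}(\nu)$ is therefore $O(T^{-r/(2p')})$. H\"older's inequality gives \eqref{eq:kappa}.

By It\^o's formula,
\[
dZ_s=Z_{s-}\Bigl(i\xi m_s\,dW_s+\int_\R\kappa(z)\,\wt\mu(ds,dz)\Bigr),\qquad Z_t=1,
\]
and $|Z_s|\le e^{-\operatorname{Re}\Lambda}=O(1)$. So, given $\calf_t$, $Z$ is a bounded martingale. This proves the first sentence.

If $M$ is a square-integrable martingale with $M_t=0$, then $\E^*[M_s]=\E_t[Z_sM_s]=\E_t[\langle Z,M\rangle_s]$. Also, $\E_t[Z_{w-}Y]=\E^*[Y]$ for $\calf_w$-measurable $Y$. These two facts give the Brownian identities, and \eqref{eq:dualmu} for $p=2$. For $p<2$, apply that case to $\Psi\bone_{\{|\Psi|\le n\}}$ and let $n\to\infty$. The left side converges by \eqref{eq:BDG}, and the right side because $\kappa\in L^{p'}(\nu)$.
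\end{proof}

Let
\[
A=\xi\int_I(\si_s-m_s)\,dW_s,\quad A_0=\xi f'(v_t)\int_IN_s\,dW_s,\quad J=\xi\iint_t^{t+T}\bigl(\delta(s,z)-\delta(t,z)\bigr)\wt\mu(ds,dz).
\]
By Lemma~\ref{lem:regular}, the Burkholder--Davis--Gundy inequality, \eqref{eq:BDG} and \eqref{eq:H},
\begin{equation}\label{eq:AJ}
A=A_0+o_{L^2}(T^H),\qquad A_0=O_{L^4}(T^H),\qquad \|J\|_r^r=O(T^{1-r/2+rH_\delta})=o(T^{2H}).
\end{equation}

\begin{lemma}\label{lem:main}
$\call_{t,T}(u)=e^\Lambda\bigl(1+i\E^*[A]+i\E^*[J]-\frac12\E^*[A_0^2]\bigr)+o(T^{2H})$.
\end{lemma}

\begin{proof}
We have $\xi(x_{t+T}-x_t)=\xi X_{t+T}+A+J+R_1+R_2$, where
\[
R_1=\xi\int_I(\al_s-\al_t)\,ds,\qquad R_2=\xi\iint_t^{t+T}\bigl(\ga(s,z)-\ga(t,z)\bigr)\mu(ds,dz).
\]
Here $\|R_1\|_1=O(T^{1/2+H})$ and, as $y\mapsto y^q$ is subadditive, $\|R_2\|_q^q=O(T^{1-q/2+qH_\ga})$. Both are $o(T^{2H})$, and $|e^{i(R_1+R_2)}-1|\le|R_1|+2|R_2|^q$. So $\call_{t,T}(u)=e^\Lambda\E^*[e^{i(A+J)}]+o(T^{2H})$. The identity $e^{i(A+J)}=e^{iA}+(e^{iJ}-1)+(e^{iA}-1)(e^{iJ}-1)$ gives
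\[
\bigl|e^{i(A+J)}-1-iA-iJ+\tfrac12A^2\bigr|\le A^2(|A|\wedge1)+2|J|^r+2|A||J|^{r/2}.
\]
The right side is $o_{L^1}(T^{2H})$ by \eqref{eq:UI}, \eqref{eq:AJ} and the Cauchy--Schwarz inequality. So is $A^2-A_0^2$.
\end{proof}

\subsection{The three expectations}

Put $\la=i\xi\si_t$ and $K=K_H$. Elementary beta integrals give the constants
\begin{align*}
c_0&=\int_0^1\!\!\int_0^sk_H(w)^2\,dw\,ds=\frac1{4H\Ga(H+\frac12)\Ga(H+\frac32)},
&c_1&=\int_0^1K=\frac1{\Ga(H+\frac52)},\\
c_2&=\int_0^1K^2=\frac1{2(H+1)\Ga(H+\frac32)^2},
&c_3&=\int_0^1k_H*K=\frac1{\Ga(2H+3)},
\end{align*}
where $*$ is convolution on $[0,\infty)$. Note that also $c_3=\int_0^1K(s)K(1-s)\,ds$.

\begin{lemma}\label{lem:gauss}
Up to errors $O(T^{3H})$, we have $\D[N_s^2]=\la^2(\si^v_t)^2K(s-t)^2$ and
\[
\E^*[A_0^2]=\Bigl(c_0(a_t^2+\wt a_t^2)u^2-\bigl[c_2(2a_t^2+\wt a_t^2)+2c_3a_t^2\bigr]\si_t^2u^4+c_1^2a_t^2\si_t^4u^6\Bigr)T^{2H}.
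\]
\end{lemma}

\begin{proof}
Given $\calf_t$, both $N_s^2$ and $A_0^2$ are functionals of the increments of $(W,\wt W)$ after $t$, and both are $O_{L^2}(T^{2H})$. The jump factor of $Z_{t+T}$ has mean one and is independent of these increments. The Brownian factor is
\[
e^{i\xi\int_Im_s\,dW_s+\frac12\xi^2\int_Im_s^2\,ds}=e^{\la(W_{t+T}-W_t)-\frac12\la^2T}+O_{L^2}(T^H).
\]
By the Cameron--Martin formula \eqref{eq:CM}, we may therefore compute $\E^*$, up to $O(T^{3H})$, by substituting $dW_s+\la\,ds$ for $dW_s$ and taking $\E_t$.

The substitution turns $N_s$ into $N_s+\la\si^v_tK(s-t)$, which proves the first claim. Since $\int_IN_s\,ds=\int_IK(t+T-s)(\si^v_t\,dW_s+\wt\si^v_t\,d\wt W_s)$, it turns $A_0$ into
\[
A_0+\xi\la\int_I\Bigl(a_t\bigl[K(s-t)+K(t+T-s)\bigr]dW_s+\wt a_tK(t+T-s)\,d\wt W_s\Bigr)+\xi\la^2a_tc_1T^{H+3/2}.
\]
The first two summands are centered. The first is even and the second is odd in the Brownian increments. So the cross terms in the square have mean zero. By It\^o's isometry, the means of the three squares are the three terms of the second claim.
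\end{proof}

\begin{lemma}\label{lem:A}
We have
\[
i\E^*[A]=-iu^3\Theta+C_{1,4}+\bigl[c_3f'(v_t)h'(\eta_t)\si^\eta_t+\tfrac12c_2f''(v_t)(\si^v_t)^2\bigr]\si_t^3u^4T^{2H}+o(T^{2H}).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:dualW},
\begin{equation}\label{eq:EA}
i\E^*[A]=-\xi^2\int_Im_s\D[\si_s]\,ds.
\end{equation}
Applying $\D$ to \eqref{eq:taylor} and using Lemma~\ref{lem:gauss}, we get
\begin{equation}\label{eq:Dsigma}
\D[\si_s]=f'(v_{s|t})\D[v_s]+\tfrac12f''(v_t)\la^2(\si^v_t)^2K(s-t)^2+o(T^{2H}).
\end{equation}
Next apply $\D$ to \eqref{eq:v}. Integrals over $[0,t]$ and integrals against $W^2$ or $W^3$ contribute nothing. The drift and $U_s$ contribute $O(T)$. Thus
\[
\D[v_s]=i\xi\int_t^sm_w\bigl(g^v(s-w)\E^*[\si^v_w]+\E^*[\eta^v_w]\bigr)dw+\iint_t^s\kappa(z)\E^*[\delta_v(w,z)]\,\nu(dz)\,dw+O(T).
\]
By Lemmas~\ref{lem:regular} and~\ref{lem:duality},
\[
\E^*[\si^v_w]=\si^v_{w|t}+h'(\eta_t)\E^*[N^\eta_w]+o(T^H)=\si^v_{w|t}+\la h'(\eta_t)\si^\eta_tK(w-t)+o(T^H).
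\]
Replacing $g^v$ by $k_H$ costs $O(T)$ by \eqref{eq:kernel}. Freezing $m_w\E^*[\eta^v_w]$ and $\delta_v(w,z)$ at $w=t$ costs $O(T^{1/2+H})$, by Assumption~\ref{ass:B}-2 and \eqref{eq:kappa}. Since $\xi K(T)=O(T^H)$, we obtain
\begin{equation}\label{eq:Dv}
\begin{split}
\D[v_s]&=i\xi\int_t^sk_H(s-w)m_w\si^v_{w|t}\,dw+(s-t)\bigl(\la\eta^v_t+\chi^{(4)}_t(\xi)\bigr)\\
&\quad+\la^2h'(\eta_t)\si^\eta_t(k_H*K)(s-t)+o(T^{2H}).
\end{split}
\end{equation}

Now insert \eqref{eq:Dsigma} and \eqref{eq:Dv} in \eqref{eq:EA}. By the definition of $C'_{1,0}$, the first term of \eqref{eq:Dv} contributes exactly $-iu^3(c_1\si_t^2a_tT^H+C'_{1,0}T^{2H})$. All other terms are $O(T^{1/2}+T^{2H})$, so in their prefactors we may replace $m_s$ by $\si_t$ and $f'(v_{s|t})$ by $f'(v_t)$. After integration over $s$, the term with $\eta^v_t$ supplies the rest of $-iu^3\Theta$, and the term with $\chi^{(4)}_t$ gives $C_{1,4}$. The two terms with $\la^2$ give the multiple of $u^4T^{2H}$.
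\end{proof}

\begin{lemma}\label{lem:J}
$i\E^*[J]=C'_{1,1}+C_{1,1}+C_{1,2}+C_{1,3}+o(T^{2H})$.
\end{lemma}

\begin{proof}
By \eqref{eq:dualmu} and $\E^*=\E_t+\D$,
\begin{equation}\label{eq:EJ}
i\E^*[J]=C'_{1,1}+i\xi\iint_t^{t+T}\kappa(z)\D[\delta(s,z)]\,\nu(dz)\,ds.
\end{equation}
Applying $\D$ to \eqref{eq:delta} removes the integrals over $[0,t]$ and those against $\dot W$ and $\ddot W$. Therefore
\begin{align*}
\D[\delta(s,z)]&=i\xi\int_t^sm_w\bigl(g^\delta(s-w,z)\E^*[\si^\delta(w,z)]+\E^*[\eta^\delta(w,z)]\bigr)dw\\
&\quad+\iint_t^s\kappa(z')\E^*[\delta_\delta(w,z,z')]\,\nu(dz')\,dw+\D[\theta_\delta(s,z)-\theta_\delta(t,z)]\\
&=\la\si^\delta(t,z)K_{H_\delta}(s-t)+(s-t)\la\eta^\delta(t,z)+(s-t)\int\kappa(z')\delta_\delta(t,z,z')\,\nu(dz')\\
&\quad+C_t(z)\,O(T^{2H_\delta}+T^{H_\delta+H}),
\end{align*}
uniformly in $z$. To justify the second equality, note that the terms with $\si^\delta$, $\eta^\delta$ and $\delta_\delta$ are each bounded by $C_t(z)O(T^{H_\delta})$, by Assumption~\ref{ass:B}-3, \eqref{eq:kernel} and \eqref{eq:kappa}. The error from freezing these coefficients obeys the same bound with an extra factor $T^{H_\delta}$, by Assumption~\ref{ass:B}-4. The error from freezing $m_w$ has an extra factor $T^H$. Replacing $g^\delta$ by $k_{H_\delta}$ costs $C_t(z)O(T)$, and the term with $\theta_\delta$ is $C_t(z)O(T^{2H_\delta})$.

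In \eqref{eq:EJ}, the three explicit terms integrate to $C_{1,1}$, $C_{1,2}$ and $C_{1,3}$. By \eqref{eq:kappa} and $T^{H_\delta+H}\le T^{2H_\delta}+T^{2H}$, the error contributes $O(T^{1-r/2}(T^{2H_\delta}+T^{2H}))$. This is $o(T^{2H})$ by \eqref{eq:H}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cf}]
Let $\Sigma=\sum_{j=1}^4C_{1,j}+C'_{1,1}$. Lemmas~\ref{lem:main}--\ref{lem:J} give
\[
\call_{t,T}(u)=e^\Lambda\bigl(1-iu^3\Theta-\tfrac12u^6(c_1\si_t^2a_tT^H)^2\bigr)+e^\Lambda\Sigma+e^{\Lambda+\frac12u^2\si_t^2}C_2T^{2H}+o(T^{2H}).
\]
By Lemma~\ref{lem:regular}, $C'_{1,0}=O(1)$, so $\Theta=c_1\si_t^2a_tT^H+o(T^H)$. The first term is thus $e^{\Lambda-iu^3\Theta}+o(T^{2H})$. Next, $\E^*[J]=o(T^{2H/r})$ by \eqref{eq:AJ} and $C_{1,4}=O(T^{1/2})$ by \eqref{eq:kappa}. With Lemma~\ref{lem:J}, this gives $\Sigma=o(T^H)$. By \eqref{eq:Lambda}, we may then replace $e^\Lambda$ by $e^{-\frac12u^2\si_t^2+T\varphi_t(\xi)}$ in the second term, and the exponential by $1$ in the third. This is \eqref{eq:cf} with the means \eqref{eq:means} taken in the stopped model.

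It remains to express these means through the original model. For $Y=\si$ and $Y=\si^v$, the stopped mean is $\E_t[Y_s\bone_{\{s<\tau\}}]$. For $Y=v$, it differs from this by $O(1)\Q_t(\tau\le s)^{1/2}=o(T^H)$, because the stopped $v_s$ is $O_{L^2}(1)$. Under Assumption~\ref{ass:C}-3, removing the indicators changes all three means by $o(T^{2H})$. Each of these two replacements changes $\int_0^1\si^2_{t+sT|t}\,ds$ by $o(T^{2H})$ and $C'_{1,0}$ by $o(1)$, and so preserves \eqref{eq:cf}. Both versions of the theorem follow.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
By Assumption~\ref{ass:B} at time $0$, $\E_0[\eta_w^2+\wt\eta_w^2]$ is bounded for $w\le t$. By linear growth, the same holds for $\si^v$ and $\wt\si^v$, and Lemma~\ref{lem:memory} gives part 1.

For $F$ of linear growth, \eqref{eq:tail} follows from \eqref{eq:far} whenever $Y$ is regular. The proof of Lemma~\ref{lem:regular} shows without using \eqref{eq:tail} that $\eta$ and $\wt\eta$ are regular. So \eqref{eq:tail} holds for $h$ and $\wt h$. That proof then shows that $v$ is regular in the model stopped at $\tau_0$, which gives \eqref{eq:tail} for $f$.

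For part 3, return to the original model. There $\si^v_s$ and $\wt\si^v_s$ are $O_{L^2}(1)$, so $v_s-v_t-U_s=O_{L^2}(T^H)$. The extra hypothesis gives $U_s=O_{L^1}(T)$. Hence $|v_s|+|\si_s|+|\si^v_s|\le O(1)+O_{L^2}(T^H)+O_{L^1}(T)$. Since $\Q_t(\tau_0\le s)=O(T)$, the expectation in part 3 is $O(T+T^{1/2+H})=o(T^{2H})$.
\end{proof}

\section{Proofs for Section~\ref{sec:counter}}\label{sec:proof:counter}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Assumptions~\ref{ass:A} and~\ref{ass:B}-5 are clear in all three models.

\emph{Model 1.} The coefficients of $v$ are constant, so Proposition~\ref{prop:linear} and Theorem~\ref{thm:cf} apply. As $\si_0=a_0=1$, the two versions of $C_2T^{2H}$ differ by $\frac12c_2u^4e^{-u^2/2}T^{2H}$, which is not $o(T^{2H})$.

\emph{Model 2.} We have $\int|\ga_v(s,z)|^{1/2}\nu(dz)\le1$. So Assumption~\ref{ass:B} holds, and Proposition~\ref{prop:linear} gives parts 1 and 2 of Assumption~\ref{ass:C}. With probability at least $1-T$, we have $\si\equiv1$ on $[0,T]$. Hence $\call_{0,T}(u)=e^{-u^2/2}+O(T)$. On the other hand, $\si_{s|0}=1+s^H/H$ for $s\le1$. The explicit terms in \eqref{eq:cf} therefore add up to
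\[
e^{-u^2/2}\Bigl(1-\frac{u^2T^H}{H(H+1)}\Bigr)+O(T^{2H}).
\]

\emph{Model 3.} If $\wt\theta_s\ne0$, then $\max(s/2,s-s^4)\le\zeta<s$, and this has probability $\lec s^{H+3}$. Hence $\E[\wt\theta_s^2]\lec s^{H+1}$, which gives Assumption~\ref{ass:B} at time $0$. Now consider a time $t>0$. On $\{\zeta\le t\}$, the path of $\wt\theta$ is known and bounded, and almost surely constant near $t$. On $\{\zeta>t\}$, it is bounded on $I$ by $t^{-1}\bone_{\{\zeta\le t+T\}}=O_{L^2}(T^{1/2})$. So Assumption~\ref{ass:B} holds at all times. Parts 1 and 3 of Assumption~\ref{ass:C} are empty for $t=0$ and $\tau=\infty$.

Next, $\E[(\wt\si^v_s)^2]=\E[\wt\theta_s^4]\lec s^{H-1}$. So $\si_s=1+\int_0^sk_H(s-w)\wt\si^v_w\,d\wt W_w$ is square-integrable with mean one. Since $\si^v\equiv0$ and $\wt\si^v_0=0$, the explicit terms in \eqref{eq:cf} reduce to $e^{-u^2/2}$.

As $\si$ is independent of $W$, we have $\call_{0,T}(u)=\E[\exp(-\frac{u^2}{2T}\int_0^T\si_s^2\,ds)]$. The event $\{\zeta\ge T\}$ contributes $(1-T^H)e^{-u^2/2}$. Given $\zeta=yT$ with $y\in(0,1)$ fixed, the average $\bar\si=T^{-1}\int_0^T\si_s\,ds$ is Gaussian. For small $T$ its variance is
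\[
T^{-2}\zeta^{-4}\int_\zeta^{\zeta+\zeta^4}K_H(T-w)^2\,dw\sim K_H(1-y)^2T^{2H-1}\to\infty.
\]
Since $T^{-1}\int_0^T\si_s^2\,ds\ge\bar\si^2$, the event $\{\zeta<T\}$ contributes at most
\[
T^H\int_0^1\E\bigl[e^{-u^2\bar\si^2/2}\mid\zeta=yT\bigr]Hy^{H-1}\,dy=o(T^H),
\]
by dominated convergence. Thus $\call_{0,T}(u)=(1-T^H)e^{-u^2/2}+o(T^H)$.
\end{proof}

\appendix
\section*{Appendix: Some facts from stochastic calculus}

Apart from It\^o's formula, It\^o's isometry and the Burkholder--Davis--Gundy inequality, we have used four standard facts.
\begin{enumerate}
\item For predictable $\Psi$ and $p\in[1,2]$,
\begin{equation}\label{eq:BDG}\tag{A.1}
\Bigl\|\iint_t^s\Psi\,d\wt\mu\Bigr\|_p^p\lec\int_t^s\|\Psi(w,\cdot)\|_{p,\nu}^p\,dw.
\end{equation}
This follows from the Burkholder--Davis--Gundy inequality and the subadditivity of $y\mapsto y^{p/2}$.

\item If $\Phi(y,w)$ is jointly measurable, progressive in $w$, and $\int(\int\Phi(y,w)^2\,dw)^{1/2}dy<\infty$ almost surely, then the integrals with respect to $dy$ and $dB_w$ may be interchanged \cite{V12}.

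\item The increments after $t$ of a multidimensional $\F$-Brownian motion, the restriction of an $\F$-Poisson random measure to $(t,\infty)\times\R$, and $\calf_t$ are mutually independent \cite[Chapter~II, Section~6]{IW89}.

\item Let $G$ be a square-integrable functional of the increments of $(W,\wt W)$ on $I$. Let $G^\la$ be the same functional with $W_s-W_t+\la(s-t)$ in place of $W_s-W_t$. For real $\la$, the Cameron--Martin formula states that
\begin{equation}\label{eq:CM}\tag{A.2}
\E\bigl[e^{\la(W_{t+T}-W_t)-\frac12\la^2T}G\bigr]=\E[G^\la].
\end{equation}
If $G^\la$ is a polynomial in $\la$ with integrable coefficients, as in Lemma~\ref{lem:gauss}, then both sides are entire functions of $\la$. The formula therefore holds for all complex $\la$.
\end{enumerate}

\end{document}
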